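\documentclass{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}

\begin{frontmatter}
\title{Unique factorization of reduced copulas with maximal correlation below one, and shuffles of self-similar copulas}
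\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
After its two variables are shuffled, a copula may split into independent pairs of random variables. We show that every reduced copula with maximal correlation less than one splits in exactly one way into a Gaussian pair, a Poisson pair and countably many non-Gaussian prime pairs. Reduced means that distinct values of either variable give distinct conditional laws of the other. No density or smoothness is assumed, and neither hypothesis can be dropped. As an application, we determine exactly when two of the self-similar copulas built from finite matrices by Fredricks, Nelsen and Rodr\'iguez-Lallena are shuffles of each other. We also show that finitely many independent, reduced, prime pairs with maximal correlation less than one are identifiable from arbitrary one-to-one Borel mixtures of their first and of their second coordinates, unless two of them are Gaussian with the same maximal correlation.
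\end{abstract}
\end{frontmatter}

\section{Introduction}

A copula forgets the scales of two continuous random variables but remembers the order of their values. R\'enyi's invariance postulate \cite{Renyi} asks a measure of dependence to forget the order as well. Ruankong, Santiwipanont and Sumetkijakan \cite{RSS} expressed this postulate in terms of copulas. Building on shuffles \cite{MST,DSS} and the $*$-product \cite{DNO}, they showed that Borel bijections of the two variables act by the shuffling maps $C\mapsto U*C*V$, and they constructed a norm that these maps preserve. A measure of dependence in R\'enyi's sense is thus a function of the orbit of a copula under shuffling. Their $*$-norm and the maximal correlation each attach one number to an orbit. We ask what an orbit is made of, and when two copulas lie in the same one.

Once order is forgotten, independent pairs $(X_i,Y_i)$ can be placed side by side and recoded as a single pair of real variables. The self-similar copulas of Fredricks et al.~\cite{FNR} arise in this way from independent pairs of digits. For one variable, such a decomposition is far from unique, since a uniform variable can be expanded in any base. We shall show that dependence makes it rigid. Suppose that a pair has maximal correlation less than one and is reduced, in the sense that each variable is minimal sufficient for the other. Then it is the product of a Gaussian pair, a Poisson pair and countably many non-Gaussian pairs that cannot be split further. These factors are unique as $\sigma$-fields, and not merely up to isomorphism. Every copula has a canonical reduction with the same maximal correlation, so the theorem gives shuffle invariants for all copulas whose maximal correlation is less than one.

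The theorem settles the shuffling problem for the self-similar copulas of \cite{FNR}, including those that are not reduced or have maximal correlation one. A complete invariant consists of a finite set of prime matrices and three binary indicators. It also gives an identifiability theorem for two-view nonlinear independent component analysis with Borel mixing maps, for sources that are reduced, prime and of maximal correlation less than one. The only exception is a repeated Gaussian source.

Several earlier results have a similar form. McKenzie \cite{McK} proved refinement theorems for products of connected relational structures, and the finite case of our theorem is a weighted relative of these. In de Rham's theorem \cite{dR}, the Euclidean factor plays the part that the Gaussian factor plays here. For linear decompositions of a random vector, uniqueness apart from a Gaussian component rests on the Darmois--Skitovich theorem; see Comon \cite{Comon} and Gutch and Theis \cite{GT}. The nonlinear identifiability theorems of Hyv\"arinen and Morioka \cite{HM} and Gresele et al.~\cite{Gresele} assume smooth mixing maps and impose conditions on derivatives of log-densities.

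We borrow two further ideas. That leading eigenfunctions of a product operator separate its factors has been used for source separation by Singer and Coifman \cite{SC} and Sprekeler et al.~\cite{SZW}. That a continuous product of probability spaces is made of Gaussian and Poisson noise when its additive functions generate it goes back to Feldman \cite{Feldman}. Tsirelson and Vershik \cite{TV} showed that additive functions need not generate in general; see also \cite{Tsi}. Our main step is to construct, for a reduced pair with maximal correlation less than one, enough functions that are additive for all factorizations at once. This turns a problem about arbitrary Borel maps into one about orthogonal projections.

The paper is organized as follows. Section 2 fixes the terminology. The additive functions are constructed in Section 3. In Section 4 they are used to show that only a Gaussian factor can prevent two factorizations of such a pair from having a common refinement. Section 5 contains the factorization theorem, with examples showing that its hypotheses are needed. The applications are in Section 6.

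\section{Basics of copulas and their factors}

A \emph{copula} is the joint distribution function of two uniform random variables on $[0,1]$. The $*$-product is $A*B(x,y)=\int_0^1\partial_2A(x,t)\,\partial_1B(t,y)\,dt$. We call $B$ a \emph{shuffle} of $A$ if $B=U*A*V$ for some $*$-invertible copulas $U$ and $V$. By \cite[Theorem 3.1 and Corollary 4.9]{RSS}, this means that $B$ is the copula of $(f(X),g(Y))$, where $(X,Y)$ has law $A$ and $f,g$ are measure-preserving Borel bijections of $[0,1]$, modulo null sets.

Factors of continuous variables may be discrete, so we consider general \emph{pairs} $(X,Y)$ of random elements of standard Borel spaces. Put $\X=\sigma(X)$ and $\Y=\sigma(Y)$. All $\sigma$-fields are contained in $\X\vee\Y$ and are taken modulo null sets. Two pairs are \emph{isomorphic}, written $\cong$, if they can be realized on one probability space with the same $\X$ and the same $\Y$. Two copulas are isomorphic exactly when they are shuffles of each other. A pair with finitely many values is a \emph{table}, that is, a nonnegative matrix with total sum one and no zero row or column. Tables are isomorphic when they differ by permutations of rows and of columns.

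We write $\E_\G$ for conditional expectation given $\G$, and $L^2_0(\G)$ for the functions in $L^2(\G)$ with mean zero. Put
\[
P=\E_\X,\qquad Q=\E_\Y,\qquad S=PQ|_{L^2_0(\X)} .
\]
The operator $S$ is self-adjoint and nonnegative, and $\rho=\norm{S}^{1/2}$ is the \emph{maximal correlation}.

Let $\bar\X$ be generated by $PL^2(\Y)$, and $\bar\Y$ by $QL^2(\X)$. The pair is \emph{reduced} if $\bar\X=\X$ and $\bar\Y=\Y$. For a copula, this says that $x\mapsto\partial_1C(x,\cdot)$ and $y\mapsto\partial_2C(\cdot,y)$ are one-to-one outside null sets. For a table, it says that no two rows and no two columns are proportional. We always have $Pg=P\E_{\bar\Y}g$ for $g\in L^2(\Y)$, and symmetrically. Hence the \emph{reduction} $(\bar\X,\bar\Y)$ of any pair is reduced and has the same $\rho$. We call a pair \emph{admissible} if it is reduced and $\rho<1$.

\begin{defn}
A \emph{factorization} of a pair is a finite or countable family of independent $\sigma$-fields $\F_i$, called \emph{factors}, such that
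\[
\X=\bigvee_i(\F_i\cap\X)\qquad\text{and}\qquad \Y=\bigvee_i(\F_i\cap\Y).
\]
A nontrivial pair is \emph{prime} if it has no factorization into two nontrivial factors.
\end{defn}

We regard $\F_i$ as the pair with $\sigma$-fields $\F_i\cap\X$ and $\F_i\cap\Y$, and call the original pair the \emph{product} of these pairs, written $\otimes$. For tables this is the Kronecker product. Grouping the members of a factorization, or factorizing them further, gives another factorization.

\begin{lem}\label{lem:basic}
Let $\{\F_i\}$ be a factorization.
\begin{enumerate}
\item If $\G_i\subseteq\F_i$ for all $i$, then $\F_i\cap\bigvee_j\G_j=\G_i$. In particular, $\F_i=(\F_i\cap\X)\vee(\F_i\cap\Y)$. Also, if each member of a second factorization lies in some $\F_i$, then the members lying in $\F_i$ form a factorization of $\F_i$.
\item If $u_i\in L^1(\F_i)$, then $Pu_i=\E_{\F_i\cap\X}u_i$ and $P(u_1\cdots u_n)=Pu_1\cdots Pu_n$. The same holds for $Q$ with $\Y$ in place of $\X$. Both $P$ and $Q$ commute with every $\E_{\F_i}$.
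\item The reduction of the product is the product of the reductions, and $\rho=\sup_i\rho(\F_i)$. In particular, factors of admissible pairs are admissible.
\end{enumerate}
\end{lem}

\begin{proof}
By independence, $\E_{\F_i}$ maps $L^2(\bigvee_j\G_j)$ into $L^2(\G_i)$, which gives 1. Statement 2 is checked by integrating against products of bounded $(\F_i\cap\X)$-measurable functions. It shows that $\bar\X$ is the join of the corresponding $\sigma$-fields of the factors. It also shows that $S$ is the orthogonal sum of the operators $\bigotimes_{i\in I}S_i$, where $S_i$ belongs to $\F_i$ and $I$ runs over nonempty finite sets. This gives 3. (The formula for $\rho$ is that of Witsenhausen \cite{Wit}.)
\end{proof}

A pair is \emph{Gaussian} if $\X$ and $\Y$ are generated by closed subspaces $\Gamma_X,\Gamma_Y\subseteq L^2_0$ whose sum consists of normal variables. A pair with no nontrivial Gaussian factor is \emph{Gaussian-free}.

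Let $(U_t,V_t)_{0\le t\le1}$ be a process with countably many real coordinates that starts at zero, is continuous in probability and has independent increments. We use the L\'evy--It\^o theorem \cite[Theorems 11.5 and 19.2]{Sato}, applied to finitely many coordinates at a time, in the following form. The process has a version with c\`adl\`ag coordinates. Its jumps form a Poisson point process $\eta$ whose intensity is $\sigma$-finite and charges no single time. The process is the sum of a continuous centered Gaussian process independent of $\eta$ and a process determined by $\eta$. Each coordinate of either summand is determined by the same coordinate of $(U,V)$. If the Gaussian summand vanishes, we call the pair of paths $(U,V)$, and any pair isomorphic to it, a \emph{Poisson} pair. The trivial pair counts as both Gaussian and Poisson.

\section{Pairs with maximal correlation less than one}

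\begin{defn}
A closed subspace $K\subseteq L^2_0$ is \emph{additive} if, for every factorization $\{\F_1,\F_2\}$ and every $f\in K$,
\[
\E_{\F_1}f\in K\qquad\text{and}\qquad f=\E_{\F_1}f+\E_{\F_2}f .
\]
\end{defn}

By induction and Kolmogorov's zero--one law, such an $f$ satisfies $f=\sum_i\E_{\F_i}f$ for every finite or countable factorization. The closed span of additive subspaces is additive. Hence there are largest additive subspaces $N_X\subseteq L^2_0(\X)$ and $N_Y\subseteq L^2_0(\Y)$. Since $P$ and $Q$ commute with conditional expectations on factors,
\begin{equation}\label{eq:PN}
PN_Y\subseteq N_X,\qquad QN_X\subseteq N_Y .
\end{equation}

Say that $\A\subseteq\X$ and $\B\subseteq\Y$ form a \emph{closed couple} if $PL^2(\B)\subseteq L^2(\A)$ and $QL^2(\A)\subseteq L^2(\B)$. Every factor gives a closed couple, and intersections of closed couples are closed. The pair is \emph{additively generated} if $(\X,\Y)$ is the only closed couple $(\A,\B)$ with $N_X\subseteq L^2(\A)$.

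\begin{thm}\label{thm:gen}
Every admissible pair is additively generated. So is every countable product of admissible tables.
\end{thm}

\begin{proof}
Let the pair be admissible and fix $\lambda\in(0,1)$ with $\lambda\ge\rho^2$. For $k\ge1$, let $H_k$ be the spectral subspace of $S$ for the interval $(\lambda^{k+1},\lambda^k]$, and put
\begin{equation}\label{eq:Nk}
\cE_k=\sigma(H_j\colon j<k),\qquad N_k=H_k\cap L^2(\cE_k)^\perp .
\end{equation}

\noindent\textbf{$\bullet$ Each $N_k$ is additive.}
Given a factorization $\{\F_1,\F_2\}$, put $W_i=L^2_0(\F_i\cap\X)$. Then
\[
L^2_0(\X)=W_1\oplus W_2\oplus(W_1\otimes W_2),\qquad S=S_1\oplus S_2\oplus(S_1\otimes S_2),
\]
and accordingly $H_k=H_k^1\oplus H_k^2\oplus H_k^{12}$. Let $\cE_k^i=\sigma(H_j^i\colon j<k)$. If $0\le s,t\le\lambda$ and $st>\lambda^{k+1}$, then $s,t>\lambda^k$. The spectral theorem therefore gives
\[
H_k^{12}\subseteq\Bigl(\bigoplus_{j<k}H_j^1\Bigr)\otimes\Bigl(\bigoplus_{j<k}H_j^2\Bigr)\subseteq L^2(\cE_k^1\vee\cE_k^2).
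\]
It follows that $\cE_k=\cE_k^1\vee\cE_k^2$. Thus the orthogonal projections $\E_{\F_i}$ preserve both $L^2(\cE_k)$ and $H_k$, and hence $N_k$. For $f\in N_k$, the function $f-\E_{\F_1}f-\E_{\F_2}f$ lies in $N_k$ and in $H_k^{12}\subseteq L^2(\cE_k)$. So it is zero.

\noindent\textbf{$\bullet$ The $N_k$ generate.}
Let $(\A,\B)$ be a closed couple with $N_k\subseteq L^2(\A)$ for all $k$. The space $L^2_0(\A)$ is $S$-invariant, so $\E_\A$ preserves every $H_k$. Suppose inductively that $H_j\subseteq L^2(\A)$ for $j<k$, so that $\cE_k\subseteq\A$. If $f\in H_k$, then $f-\E_\A f$ lies in $H_k$ and is orthogonal to $L^2(\A)$. It therefore lies in $N_k\subseteq L^2(\A)$, and must vanish. Hence $L^2(\A)$ contains $\bigoplus_kH_k=(\ker S)^\perp$, which is the closure of $PL^2_0(\Y)$. Since the pair is reduced, $\A=\X$. Then $L^2(\B)\supseteq QL^2(\X)$, so $\B=\Y$.

\noindent\textbf{$\bullet$ Products of tables.}
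Here the pair is reduced, and $S$ has an orthonormal basis of eigenvectors with eigenvalues in $[0,1)$. Replace the $H_k$ by the eigenspaces $H_\mu$, $0<\mu<1$, and put $\cE_\mu=\sigma(H_\nu\colon\nu>\mu)$ and $N_\mu=H_\mu\cap L^2(\cE_\mu)^\perp$. If $st=\mu$ with $0\le s,t<1$, then $s,t>\mu$. So the first step again shows that $\cE_\mu=\cE_\mu^1\vee\cE_\mu^2$ and that $N_\mu$ is additive. By the first of these facts, $N_\mu$ contains the analogous space of each table $\F_i$ in the product. Apply the second step to $(\A\cap\F_i,\B\cap\F_i)$, running through the finitely many positive eigenvalues of $S_i$ in decreasing order. It gives $\F_i\cap\X\subseteq\A$ for every $i$. Thus $\A=\X$, and $\B=\Y$ as before.
\end{proof}

Joins and decreasing intersections of $\sigma$-fields cannot be interchanged in general. Theorem \ref{thm:gen} removes this difficulty.

\begin{lem}\label{lem:limit}
Let the pair be admissible and $\cR_0=\X\vee\Y$. Suppose that $\{\F_n,\cR_n\}$ is a factorization of $\cR_{n-1}$ for each $n\ge1$. Then the $\F_n$, together with $\cR_\infty=\bigcap_n\cR_n$, form a factorization.
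\end{lem}

\begin{proof}
These $\sigma$-fields are independent. Let $\A$ and $\B$ be the joins of their intersections with $\X$ and with $\Y$. If $u_i\in L^\infty(\F_i)$ and $v\in L^\infty(\cR_\infty)$, then $P(u_1\cdots u_nv)=Pu_1\cdots Pu_n\,Pv$, and $Pv$ is $\cR_m$-measurable for every $m$. The same holds for $Q$, so $(\A,\B)$ is closed. For $f\in N_X$ we have $f=\sum_{i\le n}\E_{\F_i}f+\E_{\cR_n}f$, and the last term tends to $\E_{\cR_\infty}f$ in $L^2(\X)$. Hence $f\in L^2(\A)$, and Theorem \ref{thm:gen} applies.
\end{proof}

In a nontrivial admissible pair, $N_X\neq\{0\}$ by Theorem \ref{thm:gen}. Choose a sequence $(f_n)_{n\ge1}$ dense in its unit sphere, and define the \emph{weight} of a factor by
\[
w(\F)=\sum_n2^{-n}\norm{\E_\F f_n}^2 .
\]
The weight is additive over finite and countable factorizations. If $\{\F,\F'\}$ is a factorization and $w(\F)=0$, then $N_X\subseteq L^2(\F')$. In that case $\F'=\X\vee\Y$ by Theorem \ref{thm:gen}, so $\F$ is trivial.

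\begin{lem}\label{lem:exhaust}
Let $\mathfrak K$ be any collection of nontrivial factors of an admissible pair. There is a factorization consisting of at most countably many members of $\mathfrak K$ and one further factor, which has no factor in $\mathfrak K$.
\end{lem}

\begin{proof}
Start with $\cR_0=\X\vee\Y$. If $\cR_{n-1}$ has no factor in $\mathfrak K$, stop. Otherwise choose such a factor $\F_n$ whose weight is at least half the supremum of the available weights, and let $\{\F_n,\cR_n\}$ be a factorization of $\cR_{n-1}$. If the procedure never stops, apply Lemma \ref{lem:limit}. A factor $\G\in\mathfrak K$ of $\cR_\infty$ would be a factor of every $\cR_n$. Then $w(\F_n)\ge w(\G)/2>0$ for all $n$, although $\sum_nw(\F_n)\le1$.
\end{proof}

For Gaussian pairs, the construction \eqref{eq:Nk} recovers the linear structure.

\begin{lem}\label{lem:gauss}
In an admissible Gaussian pair, $\Gamma_X=\bigoplus_kN_k$. Consequently, $\Gamma_X$ and $\Gamma_Y$ are additive, and every factor $\F$ is Gaussian, with spaces $\E_\F\Gamma_X$ and $\E_\F\Gamma_Y$.
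\end{lem}

\begin{proof}
We recall from \cite[Chapter 4]{Janson} that $L^2_0(\X)$ is the orthogonal sum of the symmetric tensor powers of $\Gamma_X$ of orders $n\ge1$. On the $n$th power, $S$ acts as $s^{\otimes n}$, where $s=S|_{\Gamma_X}$. The functions in $PL^2(\Y)$ are measurable with respect to $P\Gamma_Y$. Since the pair is reduced, $P\Gamma_Y$ is dense in $\Gamma_X$, and so $\ker s=\{0\}$. Thus $\Gamma_X=\bigoplus_k\Gamma_k$ with $\Gamma_k=\Gamma_X\cap H_k$.

As in the proof of Theorem \ref{thm:gen}, the part of $H_k$ of order $n\ge2$ lies in the $n$th power of $\bigoplus_{j<k}\Gamma_j$. Hence $\cE_k=\sigma(\Gamma_j\colon j<k)$, and this part of $H_k$ is $\cE_k$-measurable. On the other hand, $\Gamma_k$ is independent of $\cE_k$. Therefore $N_k=\Gamma_k$. Additivity of $\Gamma_X$ follows, that of $\Gamma_Y$ is symmetric, and the last assertion follows from Lemma \ref{lem:basic}(1).
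\end{proof}

\section{Common refinements and the Gaussian obstruction}

Two independent copies of a Gaussian pair can be rotated into two other independent copies. For additively generated pairs, Gaussian factors are the only obstacle to a common refinement. The first part of the proof is a conditional form of the Darmois--Skitovich argument.

\begin{thm}\label{thm:refine}
Let $\{\F_1,\F_2\}$ and $\{\G_1,\G_2\}$ be factorizations of an additively generated pair. Then the four $\sigma$-fields $\K_{ij}=\F_i\cap\G_j$, together with a Gaussian factor, form a factorization. If $\F_1$ is Gaussian-free, this Gaussian factor is trivial, and so $\{\K_{i1},\K_{i2}\}$ is a factorization of $\F_i$ for $i=1,2$.
\end{thm}

\begin{proof}
Let $p=\E_{\F_1}$ and $q=\E_{\G_1}$ act on $N=N_X+N_Y$. On this space, $1-p=\E_{\F_2}$ and $1-q=\E_{\G_2}$. Put $r=pq(1-p)$ and $r^*=(1-p)qp$, so that $pq-qp=r-r^*$. Let $Z_X$ and $Z_Y$ be the closures of $(r-r^*)N_X$ and $(r-r^*)N_Y$, and let $Z=Z_X+Z_Y$. By \eqref{eq:PN}, $PZ_Y\subseteq Z_X$ and $QZ_X\subseteq Z_Y$.

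We have $p(r-r^*)=(r-r^*)(1-p)$, and the same identity holds with $q$. So $p$ and $q$ preserve $Z_X$ and $Z_Y$. They also preserve the orthogonal complement of $Z_X$ in $N_X$. This is the kernel of the skew-adjoint operator $r-r^*$, so they commute there. Hence
\begin{equation}\label{eq:split}
N_X=Z_X\oplus\bigoplus_{i,j}\bigl(N_X\cap L^2(\K_{ij})\bigr).
\end{equation}

Let $R$ be any one of $\E$, $P$ and $Q$. Let $A=\bigcap_{i,j}A_{ij}$ with $A_{ij}\in\K_{ij}$. By independence or Lemma \ref{lem:basic}(2), used for both factorizations,
\begin{equation}\label{eq:A}
R(1_A)=\prod_{i,j}R(1_{A_{ij}}),\quad\text{and each }R(1_{A_{ij}})\text{ is $\K_{ij}$-measurable.}
\end{equation}

\noindent\textbf{$\bullet$ The space $Z$ is conditionally Gaussian.}
We claim that for each $z\in Z$ there is a constant $c\ge0$, depending only on $z$ and $R$, such that
\begin{equation}\label{eq:cf}
R(1_Ae^{\ii z})=R(1_A)\exp(\ii Rz-c/2).
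\end{equation}
For any function of the form $D=1_Ae^{\ii f}$ with $f\in N$, define
\[
B_D(u,v)=R(D)\,R(Duv)-R(Du)\,R(Dv),\qquad u,v\in N .
\]
This is a symmetric bilinear map into $L^1$, continuous for the $L^2$-norm. Write $D=D_1D_2$, where
\[
D_1=1_{A_{11}\cap A_{12}}\,e^{\ii pf},\qquad D_2=1_{A_{21}\cap A_{22}}\,e^{\ii(1-p)f}.
\]
Each $D_i$ is $\F_i$-measurable and has the same form as $D$. Since $R$ is multiplicative across $\F_1$ and $\F_2$, we get $B_D(pu,(1-p)v)=0$. Therefore
\[
B_D(pu,v)=B_D(pu,pv)=B_D(u,pv).
\]
The same holds for $q$, and so $B_D(ru,v)=B_D(u,r^*v)$. Multiplicativity also gives
\[
B_D(u,v)=\begin{cases}
R(D_2)^2\,B_{D_1}(u,v)&\text{if $u$ or $v$ lies in }pN,\\
R(D_1)^2\,B_{D_2}(u,v)&\text{if $u$ or $v$ lies in }(1-p)N.
\end{cases}
\]
Apply the first case to $D$, and then the second to $D_1=D_1\cdot1$:
\[
B_D(ru,v)=R(D_2)^2B_{D_1}(ru,v)=R(D_2)^2B_{D_1}(u,r^*v)=R(D)^2B_1(u,r^*v).
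\]
The function $B_1(u,r^*v)$ equals $B_1((1-p)u,r^*v)$, which is $\F_2$-measurable. It also equals $B_1(ru,pv)$, which is $\F_1$-measurable. So it is constant. By symmetry of $B_D$, the same conclusions hold with $r$ and $r^*$ exchanged. By linearity and continuity, for $z\in Z$ the function $c=B_1(z,z)$ is constant and
\[
B_D(z,z)=c\,R(D)^2 .
\]

Take $f=tz$, and compute $\varphi(t)=R(1_Ae^{\ii tz})$ from a regular conditional probability representing $R$. Almost surely $\varphi$ is twice continuously differentiable, and the last identity reads $\varphi'^2-\varphi\varphi''=c\varphi^2$. It holds for all rational $t$, hence for all $t$. If $\varphi(0)>0$, it follows that $\varphi(t)=\varphi(0)\exp(\ii tm_A-ct^2/2)$ for some real $m_A$, on the largest interval around $0$ where $\varphi\ne0$. By continuity this interval is $\mathbb R$.

Thus, under the conditional probability and given $A$, the variable $z$ is normal with mean $m_A$ and variance $c$. Its variance without conditioning on $A$ is $B_1(z,z)$, which is also $c$. Replacing some of the $A_{ij}$ by their complements gives a partition into sixteen sets of the same form as $A$. The law of total variance for this partition forces $m_A=Rz$. This proves \eqref{eq:cf}.

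\noindent\textbf{$\bullet$ The five $\sigma$-fields form a factorization.}
With $R=\E$, equations \eqref{eq:A} and \eqref{eq:cf} show that $Z$ consists of normal variables, and that $\sigma(Z)$ and the four $\K_{ij}$ are independent. Put
\[
\A=\sigma(Z_X)\vee\bigvee_{i,j}(\K_{ij}\cap\X),\qquad
\B=\sigma(Z_Y)\vee\bigvee_{i,j}(\K_{ij}\cap\Y).
\]
The functions $1_Ae^{\ii z}$ with $A_{ij}\in\K_{ij}\cap\Y$ and $z\in Z_Y$ span a dense subspace of the complex space $L^2(\B)$. By \eqref{eq:A} and \eqref{eq:cf}, $P$ maps them to $\A$-measurable functions. The symmetric statement holds for $Q$, so $(\A,\B)$ is closed. By \eqref{eq:split}, $N_X\subseteq L^2(\A)$. Hence $(\A,\B)=(\X,\Y)$, which proves the first assertion.

Finally, $\sigma(Z)$ splits into the Gaussian factors $\sigma(pZ)\subseteq\F_1$ and $\sigma((1-p)Z)\subseteq\F_2$. By Lemma \ref{lem:basic}(1), $\sigma(pZ)$ is a factor of $\F_1$. If $\F_1$ is Gaussian-free, then $pZ=\{0\}$. So $r=p(r-r^*)$ vanishes on $N_X$ and on $N_Y$. Its adjoint $r^*$ vanishes there too, and $Z=\{0\}$.
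\end{proof}

\section{The unique factorization}

We first identify what remains when no prime can be split off. The passage from multiplicative to additive functions in the next proof follows \cite{Feldman,TV}.

\begin{prop}\label{prop:levy}
An admissible pair without prime factors is the product of a Gaussian pair and a Poisson pair.
\end{prop}

\begin{proof}
We may assume that the pair is nontrivial.

\noindent\textbf{$\bullet$ A time parameter.}
By repeated splitting, each nontrivial factor has nontrivial factors of arbitrarily small weight. By Lemma \ref{lem:exhaust}, a nontrivial factor $\G$ is therefore a countable product of factors of weight at most $w(\G)/3$. Grouping these, we split $\G$ into two factors of weight at most $2w(\G)/3$. Iteration assigns a factor $\F_J$ to each dyadic interval $J\subseteq[0,1]$. The two halves of $J$ give a factorization of $\F_J$, and $w(\F_J)\le(2/3)^n$ when $|J|=2^{-n}$. Write $\E_J=\E_{\F_J}$.

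Along a strictly decreasing sequence of dyadic intervals, $\bigcap\F_J$ is a factor by Lemma \ref{lem:limit}. It has weight zero, so it is trivial. By reverse martingale convergence and K\"onig's lemma,
\begin{equation}\label{eq:small}
\max_{|J|=2^{-n}}\norm{\E_Jf}\longrightarrow0\qquad\text{for every }f\in L^2_0 .
\end{equation}
The orthogonal projections $\pi_n=\sum_{|J|=2^{-n}}\E_J$ on $L^2_0$ decrease to a projection $\pi$, which commutes with $P$, $Q$ and all $\E_J$. Put $K_X=\pi L^2_0(\X)$ and $K_Y=\pi L^2_0(\Y)$. Then $N_X\subseteq K_X$.

\noindent\textbf{$\bullet$ The spaces $K_X$ and $K_Y$ generate $\X$ and $\Y$.}
Let $g\in K_Y$. At each level $n$ we have $\E e^{\ii g}=\prod_J\E e^{\ii\E_Jg}$, and this is nonzero by \eqref{eq:small}. The function $\Phi=P(e^{\ii g})/\E e^{\ii g}$ is the product of the mean-one functions $\Phi_J=\E_J\Phi$ of level $n$. Put
\[
f=\pi(\Phi-1),\qquad f_J=\E_Jf=\pi(\Phi_J-1),\qquad \Psi_n=\prod_{|J|=2^{-n}}(1+f_J).
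\]
Let $a_J=\norm{\Phi_J-1}^2$ and $b_J=\norm{f_J}^2\le a_J$. Independence gives $\langle\Phi,\Psi_n\rangle=\norm{\Psi_n}^2=\prod_J(1+b_J)$. Hence
\[
\norm{\Phi-\Psi_n}^2=\prod_J(1+a_J)-\prod_J(1+b_J)\le\norm{\Phi}^2\sum_J(a_J-b_J).
\]
The last sum equals $\norm{\pi_n(\Phi-1)}^2-\norm{f}^2$, which tends to zero. So $P(e^{\ii g})$ is $\sigma(K_X)$-measurable. The symmetric argument applies to $Q$, and thus $(\sigma(K_X),\sigma(K_Y))$ is a closed couple. By Theorem \ref{thm:gen}, it equals $(\X,\Y)$.

\noindent\textbf{$\bullet$ The L\'evy--It\^o decomposition.}
Choose dense sequences $(u_k)$ in $K_X$ and $(v_k)$ in $K_Y$. For dyadic $t$, let $\F_t$ be the join of the $\F_J$ with $J\subseteq[0,t]$, and put
\[
U_t=(\E_{\F_t}u_k)_k,\qquad V_t=(\E_{\F_t}v_k)_k .
\]
The process $(U,V)$ has independent increments. By \eqref{eq:small}, each coordinate is uniformly continuous in $L^2$, so the process extends to all $t\in[0,1]$. The path $U$ generates $\X$ and the path $V$ generates $\Y$. The two summands in the L\'evy--It\^o theorem now give a Gaussian factor and a Poisson factor.
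\end{proof}

\begin{lem}\label{lem:poisson}
An admissible Poisson pair is Gaussian-free and has no prime factor.
\end{lem}

\begin{proof}
Let $\F_J$ be generated by the increments within the dyadic interval $J$. The $\F_J$ of each level form a factorization. A countable product of Gaussian pairs is Gaussian, so Lemma \ref{lem:exhaust} gives a factorization $\{\cZ,\cD\}$ with $\cZ$ Gaussian and $\cD$ Gaussian-free. By Theorem \ref{thm:refine}, every two-term factorization of the pair restricts to one of $\cZ$. By Lemma \ref{lem:gauss}, the spaces $\Gamma_X$ and $\Gamma_Y$ of $\cZ$ are then additive in the whole pair.

An element $z$ of either space therefore satisfies $z=\sum_J\E_{\F_J}z$ at every level. Expand $z$ in multiple Wiener--It\^o integrals with respect to the jump process $\eta$ \cite[Chapter 18]{LP}. A kernel of order at least two must vanish unless all its time arguments coincide. As the intensity charges no single time, it vanishes almost everywhere. So $z$ is a compensated Poisson integral, and its law is infinitely divisible with no Gaussian component. Since $z$ is normal, $z=0$. Thus $\cZ$ is trivial.

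By Theorem \ref{thm:refine}, a prime factor would now lie in one $\F_J$ of each level, and these intervals would be nested. The intersection of these $\F_J$ is independent of all increments away from the limiting time. Those increments generate $\X\vee\Y$, by continuity in probability. So the intersection is trivial, a contradiction.
\end{proof}

\begin{thm}\label{thm:main}
Every reduced pair with maximal correlation less than one has a factorization
\[
\{\cZ,\ \cL,\ \cP_1,\ \cP_2,\dots\}
\]
in which $\cZ$ is Gaussian, $\cL$ is Poisson, and the $\cP_n$ are non-Gaussian primes. Here $\cZ$ and $\cL$ may be trivial, and the list of primes may be empty, finite or infinite. The $\sigma$-fields in such a factorization are unique, apart from the numbering of the primes. Moreover, every factor of the pair is the product of a factor of $\cZ$, a factor of $\cL$ and some of the $\cP_n$.
\end{thm}

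\begin{proof}
By Lemma \ref{lem:exhaust}, there is a factorization $\{\cZ,\cD\}$ with $\cZ$ Gaussian and $\cD$ Gaussian-free. By the same lemma, $\cD$ is the product of primes $\cP_n$ and a factor $\cL$ with no prime factor. All of these are Gaussian-free, so $\cL$ is Poisson by Proposition \ref{prop:levy}. This proves existence.

Let $\{\G_1,\G_2\}$ be any factorization. Apply Theorem \ref{thm:refine} with $\F_1$ equal to $\cD$, to $\cL$ and to each $\cP_n$. It shows that each of $\cZ$, $\cL$ and $\cP_n$ is factorized by its intersections with $\G_1$ and $\G_2$. In particular, each $\cP_n$ lies in $\G_1$ or in $\G_2$. By Lemma \ref{lem:basic}(1), $\G_1$ is the product of $\G_1\cap\cZ$, $\G_1\cap\cL$ and the $\cP_n$ that it contains. This is the last assertion.

Now let $\{\cZ',\cL',\cP_1',\dots\}$ be another factorization of the stated kind, and apply the last assertion to its members. Recall that factors of admissible Gaussian pairs are Gaussian, by Lemma \ref{lem:gauss}. Hence $\cZ'$ meets $\cL$ and the $\cP_n$ trivially, so $\cZ'\subseteq\cZ$. By Lemma \ref{lem:poisson}, $\cL'$ meets $\cZ$ and the $\cP_n$ trivially, so $\cL'\subseteq\cL$. Each $\cP_m'$, being prime, is a factor of just one of $\cZ,\cL,\cP_1,\dots$. It is not a factor of $\cZ$ or of $\cL$, so it equals some $\cP_n$. By Lemma \ref{lem:basic}(1), $\cZ'=\cZ$, $\cL'=\cL$, and every $\cP_n$ occurs among the $\cP_m'$.
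\end{proof}

\begin{cor}\label{cor:class}
Two reduced copulas with maximal correlation less than one are shuffles of each other if and only if their Gaussian parts are isomorphic, their Poisson parts are isomorphic, and they have the same non-Gaussian primes with the same multiplicities. The Gaussian parts are isomorphic if and only if their operators $s=S|_{\Gamma_X}$ are orthogonally equivalent.
\end{cor}

\begin{proof}
The first assertion is immediate from Theorem \ref{thm:main}. By Lemma \ref{lem:gauss}, an isomorphism of Gaussian parts preserves $\Gamma_X$, and hence $s$. Conversely, $\Gamma_Y$ is the closure of $Q\Gamma_X$, and $\langle u,Qv\rangle=\langle Qu,Qv\rangle=\langle u,sv\rangle$ for $u,v\in\Gamma_X$. So $s$ determines the joint Gaussian law.
\end{proof}

\begin{exam}
Neither hypothesis of Theorem \ref{thm:main} can be dropped. The copula $M(x,y)=\min(x,y)$ is reduced and has $\rho=1$. The copula $\Pi(x,y)=xy$ has $\rho=0$ and is not reduced. Binary digits write each of them as a product of primes with two values, and ternary digits write each as a product of primes with three values.
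\end{exam}

\begin{exam}
Nor can $\rho<1$ be weakened to triviality of $\X\cap\Y$. Let $G$ be the compact dual of the discrete group $\mathbb Q$, with characters $\chi_a$, $a\in\mathbb Q$. For $c>0$, let $A_c$ be the pair $(X,X+\xi)$. Here $X$ has Haar distribution on $G$, and $\xi$ is the image in $G$ of an independent real normal variable with mean zero and variance $c$. Then
\[
P\chi_a(Y)=e^{-ca^2/2}\chi_a(X),\qquad Q\chi_a(X)=e^{-ca^2/2}\chi_a(Y).
\]
So $A_c$ is reduced, the eigenvalues of $S$ are $e^{-ca^2}$ with $a\ne0$, and $\X\cap\Y$ is trivial.

The pair $A_c$ is prime. Otherwise its two factors would contain eigenfunctions $\operatorname{Re}(\alpha\chi_a)$ and $\operatorname{Re}(\beta\chi_b)$ with $a,b\ne0$ and $|\alpha|=|\beta|=1$. The first factor would also contain $\operatorname{Re}(\alpha^n\chi_{na})$, which is a polynomial in $\operatorname{Re}(\alpha\chi_a)$. Taking products, we find that $n^2a^2+b^2$ is a rational square for every $n$. After clearing denominators, this fails for large $n$. The pair is not Gaussian either, since then the square of some eigenvalue would be an eigenvalue, whereas $2$ is not a rational square.

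For the same reason, $A_1\not\cong A_2$. Yet the automorphism $(x_1,x_2)\mapsto(x_1+x_2,x_1-x_2)$ of $G^2$ shows that $A_1\otimes A_1\cong A_2\otimes A_2$.
\end{exam}

\section{Applications: self-similar copulas and identifiability}

Let $T=(t_{ij})$ be a table with at least two rows and two columns. Cut the unit square into rectangles whose widths are the row sums and whose heights are the column sums. The \emph{self-similar copula} $C_T$ of \cite{FNR} is the unique copula whose mass in rectangle $(i,j)$ is a rescaled copy of its whole mass, with total $t_{ij}$. The successive rectangles containing $(X,Y)$ give independent digit pairs $(\xi_n,\eta_n)$ with law $T$. The sequences $\xi$ and $\eta$ determine $X$ and $Y$, so $C_T\cong T^{\otimes\mathbb N}$.

Merging proportional rows and proportional columns gives the reduction $\bar T$. Its \emph{blocks} are the connected components of the bipartite graph of its positive entries, each normalized to have sum one. A block is reduced. It also has $\rho<1$, because for a table $\rho=1$ gives nonconstant functions with $f(X)=g(Y)$. So each block is a Kronecker product of finitely many admissible prime tables, possibly none. Let $\Sigma(T)$ be the set of isomorphism classes of primes that occur in some block. Define $\varepsilon(T)=(\varepsilon_0,\varepsilon_1,\varepsilon_2)\in\{0,1\}^3$ as follows:
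\begin{itemize}
\item $\varepsilon_0=1$ exactly when there is more than one block;
\item $\varepsilon_1=1$ exactly when two rows of $T$ are proportional;
\item $\varepsilon_2=1$ exactly when two columns of $T$ are proportional.
\end{itemize}

\begin{thm}\label{thm:self}
Let $T$ and $T'$ be tables with at least two rows and two columns. Then $C_{T'}$ is a shuffle of $C_T$ if and only if $\Sigma(T)=\Sigma(T')$ and $\varepsilon(T)=\varepsilon(T')$.
\end{thm}

\begin{proof}
Let $W=(W_X,W_Y)$ be the product of countably infinitely many copies of each member of $\Sigma(T)$. It is admissible, because $\Sigma(T)$ is finite. Let $U_0,U_1,U_2$ be independent of each other and of $W$, with $U_k$ uniform on $[0,1]$ if $\varepsilon_k=1$ and constant otherwise. We claim that
\begin{equation}\label{eq:normal}
C_T\cong\bigl((U_0,U_1,W_X),\ (U_0,U_2,W_Y)\bigr).
\end{equation}

Let $\bar\xi$ and $\bar\eta$ be the sequences of row classes and column classes. Given both, $\xi$ and $\eta$ are independent, with laws depending only on $\bar\xi$ and only on $\bar\eta$, respectively. If $\varepsilon_1=1$, a class with several rows occurs infinitely often, so the conditional law of $X$ is atomless. Its distribution function, evaluated at $X$, is a uniform variable $U_1$ that is independent of $(\bar\xi,\eta)$ and satisfies $\sigma(\xi)=\sigma(\bar\xi,U_1)$. The variable $U_2$ is obtained in the same way.

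The sequence $\zeta$ of block labels is determined by $\bar\xi$ and also by $\bar\eta$. If $\varepsilon_0=1$, its law is atomless, and we recode it as $U_0$. Every label occurs infinitely often. For each block, list in order the pairs $(\bar\xi_n,\bar\eta_n)$ that carry its label. The lists are independent of each other and of $\zeta$, and each consists of independent copies of its block. Factorizing the blocks into primes and regrouping gives \eqref{eq:normal}. This proves sufficiency.

Conversely, realize the right sides of \eqref{eq:normal} for $T$ and $T'$ with the same $\X$ and $\Y$. By Lemma \ref{lem:basic}(3), $\bar\X=\sigma(U_0,W_X)$ and $\bar\Y=\sigma(U_0,W_Y)$. Conditioning on $U_0$ and using $\rho(W)<1$ gives $\bar\X\cap\bar\Y=\sigma(U_0)$. Thus $\varepsilon_0$, $\varepsilon_1$ and $\varepsilon_2$ record whether $\bar\X\cap\bar\Y$ is nontrivial, whether $\bar\X\ne\X$ and whether $\bar\Y\ne\Y$. Hence $\varepsilon(T)=\varepsilon(T')$ and $\sigma(U_0)=\sigma(U_0')$.

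Given almost any value of $U_0$, the variables $W_X$ and $W_X'$ are Borel functions of each other, and so are $W_Y$ and $W_Y'$. This conditioning does not change the law of $W$ or of $W'$. Therefore $W\cong W'$, and Theorem \ref{thm:main} gives $\Sigma(T)=\Sigma(T')$.
\end{proof}

In particular, the $*$-norm of $C_T$, and every measure of dependence that obeys R\'enyi's invariance postulate, depends only on $\Sigma(T)$ and $\varepsilon(T)$.

\begin{exam}
For $0<r<1/2$ and $0<a<1$, put
\[
T_r=\begin{pmatrix}r/2&0&r/2\\0&1-2r&0\\r/2&0&r/2\end{pmatrix},\qquad
B_a=\frac14\begin{pmatrix}1+a&1-a\\1-a&1+a\end{pmatrix}.
\]
The supports of the copulas $C_{T_r}$ take every Hausdorff dimension in $(1,2)$ \cite{FNR}. These copulas are nevertheless all shuffles of one another, since $\Sigma(T_r)=\emptyset$ and $\varepsilon(T_r)=(1,1,1)$.

In contrast, $C_{B_a}$ and $C_{B_a\otimes B_{a^2}}$ are not shuffles of each other. Their operators $S$ have the same eigenvalues $a^{2k}$, $k\ge1$, each of infinite multiplicity. Moreover, each pair can be obtained from the other by applying a function to each variable. Indeed, if the digits are read as signs, multiplying two independent copies of $B_a$ gives $B_{a^2}$. So neither the spectrum nor any measure of dependence that satisfies the data processing inequality distinguishes them.
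\end{exam}

When the digit laws vary, no uniform bound on their maximal correlations is needed.

\begin{thm}
Two countable products of admissible prime tables are isomorphic if and only if each table occurs, up to isomorphism, equally often in both.
\end{thm}

\begin{proof}
Sufficiency is clear. For necessity, regard the products as factorizations $\{\F_n\}$ and $\{\G_m\}$ of one pair, which is additively generated by Theorem \ref{thm:gen}. Fix $n$. For each $m$, Theorem \ref{thm:refine} shows that $\F_n$ lies in $\G_m$ or in $\bigvee_{k\ne m}\G_k$. By the zero--one law, the second alternative cannot hold for every $m$. So $\F_n\subseteq\G_m$ for some $m$. Likewise $\G_m\subseteq\F_{n'}$ for some $n'$, and independence forces $n'=n$. By symmetry, the two families coincide.
\end{proof}

We end with the consequence for nonlinear independent component analysis.

\begin{thm}\label{thm:ica}
Let $(X_i,Y_i)$, $1\le i\le d$, be independent, reduced, prime pairs with maximal correlation less than one. Suppose that no two of them are Gaussian with the same maximal correlation. Put $X=(X_1,\dots,X_d)$ and $Y=(Y_1,\dots,Y_d)$. Let $f=(f_1,\dots,f_d)$ and $g=(g_1,\dots,g_d)$ be one-to-one Borel maps such that the pairs $(f_i(X),g_i(Y))$ are independent and nontrivial. Then there is a permutation $\tau$ such that
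\[
\sigma(f_i(X))=\sigma(X_{\tau(i)})\quad\text{and}\quad\sigma(g_i(Y))=\sigma(Y_{\tau(i)})\qquad\text{for all }i.
\]
\end{thm}

\begin{proof}
In an admissible Gaussian pair, an $s$-invariant orthogonal decomposition $\Gamma_X=\Gamma^1\oplus\Gamma^2$ gives the factorization $\{\sigma(\Gamma^k+Q\Gamma^k)\}_{k=1,2}$. So a Gaussian prime has $\dim\Gamma_X=1$.

By Theorem \ref{thm:main}, the Gaussian part $\cZ$ of $(X,Y)$ is the product of the Gaussian members of the family. By hypothesis, its operator $s$ has simple eigenvalues. By Lemma \ref{lem:gauss}, a factor $\F$ of $\cZ$ is generated by the $s$-invariant space $\E_\F\Gamma_X$ and its image under $Q$. Hence $\F$ is a product of some of the Gaussian members. By the last assertion of Theorem \ref{thm:main}, every factor of $(X,Y)$ is therefore a product of some of the $(X_i,Y_i)$. The pairs $(f_i(X),g_i(Y))$ form a factorization into $d$ nontrivial factors, so each consists of exactly one of them.
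\end{proof}

The restriction on Gaussian members is necessary, because two with the same maximal correlation can be rotated. The other hypotheses hold for familiar families.

\begin{exam}
Suppose that a copula has a positive density $c$ such that $c(x',y)/c(x,y)$ is strictly increasing in $y$ whenever $x<x'$. This condition is symmetric in the two variables, so the copula is reduced. It is also prime. Indeed, a factorization gives $c=c_1(x_1,y_1)\,c_2(x_2,y_2)$ almost everywhere. If the first factor is nontrivial, then $X_1$ is nonconstant. By Fubini's theorem, there are then $x\ne x'$ with the same $x_2$ for which the ratio above is almost everywhere a function of $y_1$. The ratio is one-to-one in $y$, so $Y_1$ generates $\Y$. The second factor, being reduced, is therefore trivial.

If also $c\ge\delta>0$, then $\rho\le1-\delta$. In that case every event in $\X$ has conditional probability at least $\delta$ times its probability, given $\Y$, so the pair is not Gaussian. Thus Theorem \ref{thm:ica} applies, for instance, to any finite family of independent pairs whose copulas are Frank copulas with positive parameter or Farlie--Gumbel--Morgenstern copulas with parameter in $(0,1)$.
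\end{exam}

\end{document}
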